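# Smaller Centroid Sets for k-Means Clustering Based on Denoising

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a set $\mathcal P\subseteq\mathbb R^d$ of $n$ points, an $\epsilon$-centroid set is a set $\mathcal T$ that contains a $(1+\epsilon)$-approximate center, for the sum of squared errors, of every cluster that can be formed from $\mathcal P$. Such a set turns k-means clustering into a discrete problem. In high dimensions the standard choice is the set of all averages of $1/\epsilon$ input points, which has size about $n^{1/\epsilon}$.

We show that essentially the *square root* of this size suffices, and that the *cube root* does not. Every point set has an $\epsilon$-centroid set of size $n^{1/(2\epsilon)+O(1)}$, which a simple randomized algorithm finds, and some point sets require size $n^{1/(e\epsilon)}$.

When all accuracies are treated together we obtain the exact exponent. There is one sequence of candidates in which every cluster finds a good center after $n^{1+o(1)}$ terms, in geometric mean over the accuracies. The exponent $1$ is optimal even if only very high accuracies are counted.

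**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** k-means, centroid sets, covering numbers, stochastic localization

## 1. INTRODUCTION

In k-means clustering we partition a set $\mathcal P$ of $n$ points in $\mathbb R^d$ into $k$ clusters and choose a center for each, so as to minimize the sum of squared distances from the points to their centers. The centers may lie anywhere in space. Many algorithms, for example local search [12], therefore begin by computing a finite set of candidates that contains a good center for every possible cluster. Matoušek [15] introduced these *centroid sets* and constructed them with near-linear size in fixed dimension.

In high dimensions the standard construction comes from Inaba, Katoh and Imai [11]. They showed that every cluster has a $(1+\epsilon)$-approximate center that is an average of $\lceil1/\epsilon\rceil$ of its points. The same argument is known in convex geometry as Maurey's empirical method [17], and it underlies the approximation scheme of Kumar, Sabharwal and Sen [14]. Feldman, Monemizadeh and Sohler [7] pointed out that it gives a centroid set of size $n^{1/\epsilon}$. They also took such averages within a small sample of $\mathcal P$. This yields the set $\mathcal T$ of their weak coreset, which contains a near-optimal solution and has size $(k/\epsilon)^{O(1/\epsilon)}$.

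The base of these bounds has since been reduced by smaller coresets. We ask about the exponent: *does a centroid set need $n^{1/\epsilon}$ points?* The regular simplex shows that averages of fewer points do not work. Known entropy estimates [18, 3] show that the exponent has order $1/\epsilon$. To our knowledge, no dimension-free construction with a smaller exponent than that of averaging was known.

### Our results.

We construct an $\epsilon$-centroid set of size $O(\epsilon^{-7}n^{\lceil 1/(2\epsilon)\rceil+3}\log n)$ in any dimension, in time $O(nd/\epsilon)$ per candidate (Theorem 7). The exponent is smaller than $\lceil 1/\epsilon\rceil$ for every $\epsilon\le1/8$. We also show that $n^{1/(e\epsilon)}$ candidates can be necessary (Theorem 11). Thus the best coefficient of $1/\epsilon$ lies between $1/e$ and $1/2$. We do not determine it.

We do obtain the exact exponent when the accuracy is not fixed in advance. For a sequence of candidates and a cluster, let $R(u)$ be the position of the first candidate whose cost is at most $1/(1-u)$ times the optimum. We show that there is a sequence for which every cluster satisfies
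$$\int_0^1\ln R(u)\,du\le(1+o(1))\ln n$$
(Theorem 10). In this sense no cluster is harder to find than a single input point. The bound $R(u)\lesssim n^{1/u}$ from averaging would give a divergent integral. The factor $1$ is optimal, even if the integral is restricted to an arbitrarily short interval $(0,v)$ (Theorem 12).

As applications we halve the leading exponent for centroid sets of size independent of $n$ and $d$, and in Maurey's bound on the covering number of a polytope. The construction also applies to k-median.

### Our techniques.

Our candidates are not sparse combinations of input points. We add Gaussian noise to a random input point and then *denoise* it, that is, we compute its posterior distribution $w$ on $\mathcal P$ and the mean $c$ of $w$. One differential identity shows that, for every cluster, two things happen together sufficiently often: $c$ is as good as an average of $m-1$ points of the cluster, and $w$ gives the cluster large weight. The second property makes further points of the cluster cheap to sample. We thereby get the accuracy of about $2m$ points at the price of about $m$.

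### Other related work.

Har-Peled and Mazumdar [10] combined centroid sets with coresets in fixed dimension. Shenmaier [19] gave candidate sets of size $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ for a broad class of objectives. Bhattacharya, Jaiswal and Kumar [2] studied the related question of listing $k$-tuples of centers. The running time of the PTAS in [7] is nearly optimal under complexity assumptions [4, 13]. Our lower bounds concern size and are unconditional.

The posterior distributions that we use form Eldan's stochastic localization [6], in the description of El Alaoui and Montanari [5]. Letting the exponent of a moment grow with time, as in Lemma 8, is borrowed from Gross [8]. For additive errors, a bound like Theorem 10 with an unspecified constant factor, that is with $n^{O(1)}$ in place of $n^{1+o(1)}$, follows from Talagrand's majorizing measure theorem [20]. Pathak and Zhivotovskiy [16] and Zadik [22] recently connected that theorem to integrals of the denoising error. Our lower bounds use the classical fact that a polytope with few vertices can contain a large ball [21, 3].

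## 2. PRELIMINARIES

Let $\mathcal P\subseteq\mathbb R^d$ consist of $n\ge3$ points. We write $\Delta(p,q)=\|p-q\|^2$, and $\mathbf b(z,r)$ for the closed ball with center $z$ and radius $r$. Running times refer to a real RAM that can evaluate exponentials and draw uniform, Gaussian and exponential random variables.

A *cluster* is a probability distribution $\pi$ on $\mathcal P$. A subset of $\mathcal P$ is identified with its uniform distribution, and a weighted subset with its normalized weights. The *centroid* of $\pi$ is $\mu=\sum_p\pi(p)p$ and its *variance* is $V=\sum_p\pi(p)\Delta(p,\mu)$. For every $z\in\mathbb R^d$,
$$\mathbf{cost}(\pi,z):=\sum_p\pi(p)\Delta(p,z)=V+\Delta(z,\mu).\tag{1}$$

**Definition 1 ($\epsilon$-centroid set).** *A set $\mathcal T\subseteq\mathbb R^d$ is an $\epsilon$-centroid set for $\mathcal P$ if for every cluster there is a point $z\in\mathcal T$ with $\Delta(z,\mu)\le\epsilon V$.*

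This is Matoušek's notion, except that we allow weights and parametrize by the approximation ratio. Our lower bound on the size will hold for unweighted subsets as well.

An *$s$-cluster* is the empirical distribution of $s$ points of $\mathcal P$, with repetition allowed. There are at most $n^s$ of them.

**Lemma 2 ([11, 17]).** *For every cluster $\pi$, every integer $s\ge1$ and every $\alpha\ge0$ there is an $s$-cluster with centroid $\mu'$ and variance $V'$ such that*
$$\|\mu'-\mu\|+\alpha\sqrt{V'}\le(s^{-1/2}+\alpha)\sqrt V.$$

*Proof.* Let $\pi'$ be the empirical distribution of $s$ independent samples from $\pi$. Then $\mathbf E[\Delta(\mu',\mu)]=V/s$ and $\mathbf E[V']\le\mathbf E[\mathbf{cost}(\pi',\mu)]=V$. By Jensen's inequality the claim holds in expectation. □

## 3. THE CENTROID SET CONSTRUCTION

We first describe the *denoising experiment at level $t\ge0$*. Choose $x\in\mathcal P$ uniformly at random and an independent standard Gaussian vector $g\in\mathbb R^d$. Set $y=tx+\sqrt t\,g$ and
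$$w(p)=\frac{\exp(\langle p,y\rangle-t\|p\|^2/2)}{\sum_{q\in\mathcal P}\exp(\langle q,y\rangle-t\|q\|^2/2)},\qquad c=\sum_{p\in\mathcal P}w(p)\,p.$$
By Bayes' rule $w$ is the distribution of $x$ given $y$, so $c=\mathbf E[x\mid y]$. We write $\mathbf E_t$ for expectations in this experiment. At level $0$ all weights equal $1/n$.

Now let $0<\epsilon\le1$ and set
$$m=\lceil1/(2\epsilon)\rceil+1,\qquad s=128m^3.$$
A *trial* produces one candidate as follows.

1. Choose $a,b\in\mathcal P$ independently and uniformly. If $a=b$, return $a$.
2. Draw $t$ from the exponential distribution with rate $\Delta(a,b)/(16s)$.
3. Run the denoising experiment at level $t$ to obtain $w$ and $c$.
4. Draw $p_1,\dots,p_{m-1}$ independently from $w$ and return
$$z=\frac{(m-1)c+p_1+\dots+p_{m-1}+a}{2m-1}.\tag{2}$$

The set $\mathcal T$ consists of $\mathcal P$ and the results of
$$N=\lceil16ms(s+1)\,n^{m+2}\ln n\rceil$$
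independent trials.

The numbers $\langle p,g\rangle$ form a Gaussian vector whose covariance is the Gram matrix of $\mathcal P$, and every candidate is a convex combination of input points. So the construction can also be carried out when the points are given only through a kernel.

## 4. ANALYSIS

### Overview.

Fix a cluster $\pi$ with centroid $\mu$ and variance $V>0$. We follow the geometric mean of its weights,
$$W=\prod_{p\in\mathcal P}w(p)^{\pi(p)}\in(0,1].$$
We first show that the moments of $W$ grow with $t$ as long as $c$ is far from $\mu$. They are bounded, so $c$ has to come close to $\mu$ on outcomes that carry a large part of the moment. We then show that on these outcomes $W^m$ bounds the probability of drawing suitable points in step 4. A union bound over all $s$-clusters completes the proof.

### The denoised point approaches every centroid.

**Lemma 3.** *Let $\rho>1$. The function $f(t)=\mathbf E_t[W^\rho]$ is continuous on $[0,\infty)$, satisfies $f(0)=n^{-\rho}$, and for $t>0$ has derivative*
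$$f'(t)=\frac\rho2\,\mathbf E_t\Big[W^\rho\big((\rho-1)\Delta(c,\mu)-V\big)\Big].$$

*Proof.* Regard $w$ and $c$ as functions of $(t,y)$. Let $\nabla$ and $\nabla^2$ denote the gradient and the Laplacian in $y$, and let $\sigma=\sum_qw(q)\|q\|^2$. Direct differentiation gives
$$\partial_t\ln w(p)=\frac{\sigma-\|p\|^2}2,\qquad\nabla\ln w(p)=p-c,\qquad\nabla^2\ln w(p)=\|c\|^2-\sigma.$$
So the operator $\mathcal L=\partial_t+\langle c,\nabla\rangle+\frac12\nabla^2$ satisfies $\mathcal L\ln w(p)=-\Delta(p,c)/2$. Averaging over $\pi$ and using (1), we get
$$\nabla\ln W=\mu-c,\qquad\mathcal L\ln W=-\frac{V+\Delta(c,\mu)}2.$$
For $F=W^\rho$ the chain rule now yields
$$\mathcal LF=F\Big(\rho\,\mathcal L\ln W+\frac{\rho^2}2\|\nabla\ln W\|^2\Big)=\frac\rho2F\big((\rho-1)\Delta(c,\mu)-V\big).$$

Since $\mathcal P$ is finite, $F$ and its first and second derivatives are bounded. Hence $f(t)=\mathbf E[F(t,tx+\sqrt t g)]$ is continuous, and for $t>0$ we may differentiate under the expectation:
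$$f'(t)=\mathbf E_t\Big[\partial_tF+\langle x,\nabla F\rangle+\frac{\langle g,\nabla F\rangle}{2\sqrt t}\Big].$$
Conditioning on $y$ replaces $x$ by $c$ in the second term. Gaussian integration by parts replaces the third term by $\frac12\nabla^2F$. Thus $f'(t)=\mathbf E_t[\mathcal LF]$. □

**Lemma 4.** *Let $\rho>1$, $0<\eta\le1$ and $\kappa=\eta\rho V/2$. Let $G$ be the event*
$$\Delta(c,\mu)\le\frac{(1+\eta)V}{\rho-1}.$$
*Then for every $t_0\ge0$,*
$$\int_{t_0}^\infty\kappa e^{-\kappa(t-t_0)}\,\mathbf E_t[W^\rho\mathbf 1_G]\,dt\ \ge\ \frac\eta2\,\mathbf E_{t_0}[W^\rho].$$

*Proof.* Let $f_G(t)=\mathbf E_t[W^\rho\mathbf 1_G]$. The factor $(\rho-1)\Delta(c,\mu)-V$ is at least $\eta V$ outside $G$ and at least $-V$ on $G$. By Lemma 3,
$$f'\ge\frac{\rho V}2\big(\eta f-(1+\eta)f_G\big)\ge\kappa f-\frac{2\kappa}\eta f_G.$$
Hence $(e^{-\kappa t}f)'\ge-\frac2\eta\kappa e^{-\kappa t}f_G$. We integrate from $t_0$ to $\infty$. Since $f\le1$, the boundary term at infinity vanishes, and the claim follows. □

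### A few sample points halve the error.

Independent samples from $\pi$ have small error on average and large weight on average. We need both properties for the same sample, and obtain them by stratifying $\pi$ according to the weights.

**Lemma 5.** *Suppose that $\Delta(c,\mu)\le(1+\eta)V/(m-1)$ for some $\eta\ge0$. Then there are points $p_1,\dots,p_{m-1},a$ in the support of $\pi$ such that the point $z$ in (2) satisfies*
$$\Delta(z,\mu)\le\frac{(1+\eta)V}{2m-1}\qquad\text{and}\qquad\prod_{i=1}^{m-1}w(p_i)\ge W^m.$$

*Proof.* Sort the points by decreasing weight $w$. In this order cut $\pi$ into $m$ consecutive pieces of mass $1/m$, splitting points where necessary. This writes $\pi=\frac1m\sum_{i=1}^m\pi_i$ with probability distributions $\pi_i$. Draw $p_i$ from $\pi_i$ independently for $1\le i\le m$, and set $a=p_m$.

For $i<m$ the point $p_i$ has at least the weight of any point in the support of $\pi_{i+1}$. Since $\ln w\le0$, every outcome satisfies
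$$\sum_{i=1}^{m-1}\ln w(p_i)\ \ge\ \sum_{i=2}^m\sum_p\pi_i(p)\ln w(p)\ \ge\ m\ln W.$$

The vector $\sum_{i=1}^m(p_i-\mu)$ has mean zero. By independence, its expected squared length is the sum of the variances of the $\pi_i$, which is at most $\sum_i\mathbf{cost}(\pi_i,\mu)=mV$. Therefore
$$\mathbf E[\Delta(z,\mu)]\le\frac{(m-1)^2\Delta(c,\mu)+mV}{(2m-1)^2}\le\frac{(1+\eta)V}{2m-1},$$
and some outcome meets this bound. □

**Lemma 6.** *Let $\pi$ be an $s$-cluster with $V>0$, and let $\eta=1/(4m)$. With probability at least $1/(16ms\,n^{m+2})$, a trial returns a point $z$ with $\Delta(z,\mu)\le(1+\eta)V/(2m-1)$.*

*Proof.* We use Lemma 4 with $\rho=m$ and $t_0=0$, so $\kappa=V/8$. For each $a$ in the support of $\pi$, fix a point $b_a$ of the support that is farthest from $a$. Both points have mass at least $1/s$, and they are distinct. Hence
$$V\le\mathbf{cost}(\pi,a)\le\Delta(a,b_a)\le2\Delta(a,\mu)+2\Delta(b_a,\mu)\le2sV.$$
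If step 1 chooses $(a,b_a)$, the rate in step 2 thus lies between $\kappa/(2s)$ and $\kappa$. So the density of $t$ is at least $\kappa e^{-\kappa t}/(2s)$.

Let $\beta_a$ be the probability that step 4 returns a point as required, given $a$ and $w$. Lemma 5 shows that $\sum_a\beta_a\ge W^m\mathbf 1_G$, where the sum runs over the support of $\pi$. Given $t$, the distribution of $w$ does not depend on $a$ and $b$. The trial therefore succeeds with probability at least
$$\frac1{2sn^2}\int_0^\infty\kappa e^{-\kappa t}\,\mathbf E_t\Big[\sum_a\beta_a\Big]dt\ \ge\ \frac1{2sn^2}\cdot\frac\eta2\,n^{-m}=\frac1{16ms\,n^{m+2}}.\qquad\square$$

### The centroid set.

**Theorem 7.** *Given a set $\mathcal P$ of $n$ points in $\mathbb R^d$ and $0<\epsilon\le1$, the set $\mathcal T$ of Section 3 is an $\epsilon$-centroid set with probability at least $1-1/n$. Its size is*
$$O\big(\epsilon^{-7}\,n^{\lceil1/(2\epsilon)\rceil+3}\log n\big),$$
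*and each trial takes time $O(nd/\epsilon)$.*

*Proof.* The bounds on size and time follow from the construction. Let $\eta=1/(4m)$ and $\alpha=\sqrt{(1+\eta)/(2m-1)}$. Call an $s$-cluster with centroid $\mu'$ and variance $V'$ *served* if $\mathcal T$ meets $\mathbf b(\mu',\alpha\sqrt{V'})$. If $V'=0$, it is served because $\mathcal P\subseteq\mathcal T$. Otherwise, by Lemma 6, it fails to be served with probability at most $n^{-s-1}$. So all $s$-clusters are served with probability at least $1-1/n$.

Assume this, and let $\pi$ be any cluster. By Lemma 2 some $z\in\mathcal T$ satisfies $\|z-\mu\|\le(\alpha+s^{-1/2})\sqrt V$. We have $\sqrt{1+\eta}\le1+1/(8m)$ and $\sqrt{(2m-1)/s}\le1/(8m)$. Hence
$$\Delta(z,\mu)\le\Big(1+\frac1{4m}\Big)^2\frac V{2m-1}\le\frac V{2m-2}\le\epsilon V.\qquad\square$$

## 5. ONE SEQUENCE FOR ALL ACCURACIES

For $0<u<1$, call a point $z$ *$u$-good* for a cluster $\pi$ if $\Delta(z,\mu)\le u\cdot\mathbf{cost}(\pi,z)$. With $u=\epsilon/(1+\epsilon)$ this says that $z$ is a $(1+\epsilon)$-approximate center. Given an infinite sequence of points, let $R_\pi(u)$ be the position of its first $u$-good term.

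### All accuracies share one budget.

Fix a cluster with $V>0$ and a parameter $0<\eta\le1/2$. Let $u_0=1$, and for $i\ge1$ let
$$\rho_i=(1+\eta)^i,\qquad u_i=\frac1{\rho_i},\qquad r_i^2=\frac V{\rho_i-1},\qquad\kappa_i=\frac{\eta\rho_iV}2.$$
Let $t_i$ be a sum of independent exponential variables with rates $\kappa_1,\dots,\kappa_i$. Its density is at most $\kappa_i$. Consider the denoising experiment at the random level $t_i$. Let $G_i$ be the event $\Delta(c,\mu)\le(1+\eta)r_i^2$ in this experiment, and let $q_i$ be its probability.

**Lemma 8.**
$$\sum_{i\ge1}(u_i-u_{i+1})\ln\frac1{q_i}\ \le\ \ln n+\frac1\eta\ln\frac2\eta.$$

*Proof.* Let $\psi_i$ be the expectation of $W^{\rho_i}\mathbf 1_{G_i}$ at level $t_i$. Lemma 4 gives $0<\psi_i\le q_i\le1$ and $\psi_1\ge\frac\eta2n^{-\rho_1}$.

Applied conditionally on $t_i$, the same lemma shows that $\psi_{i+1}$ is at least $\eta/2$ times the expectation of $W^{\rho_{i+1}}$ at level $t_i$. We restrict this expectation to $G_i$ and use Jensen's inequality to get
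$$\psi_{i+1}\ge\frac\eta2\,q_i\Big(\frac{\psi_i}{q_i}\Big)^{\rho_{i+1}/\rho_i}.$$
In terms of $h_i=-u_i\ln\psi_i\ge0$, these bounds read
$$h_1\le\ln n+u_1\ln\frac2\eta,\qquad h_{i+1}\le h_i-(u_i-u_{i+1})\ln\frac1{q_i}+u_{i+1}\ln\frac2\eta.$$
We sum them and use $\sum_{i\ge1}u_i=1/\eta$. □

### One distribution serves all scales.

The levels $t_i$ depend on the variance of the cluster. To remove this dependence we weight each outcome by its denoising error. The identity of Guo, Shamai and Verdú [9] states that the mutual information between $x$ and $y$ has derivative $\frac12\mathbf E_t[\Delta(x,c)]$ with respect to $t$. This information is at most $\ln n$, so
$$\int_0^\infty\mathbf E_t[\Delta(x,c)]\,dt\le2\ln n.$$
We can therefore define a probability distribution on $\mathbb R^d$ by
$$\nu(B)=\frac1M\Big(\frac{|B\cap\mathcal P|}n+\int_0^\infty\mathbf E_t\big[\Delta(x,c)\,\mathbf 1_{c\in B}\big]\,dt\Big),$$
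with a normalizing constant $M\le1+2\ln n$. It depends only on $\mathcal P$.

**Lemma 9.** *The ball $B_i=\mathbf b(\mu,(1+2\eta)r_i)$ satisfies $\nu(B_i)\ge\eta q_i/(M\rho_i^2)$.*

*Proof.* On $G_i$ we have $\|c-\mu\|\le(1+\eta)r_i$. So either $x\in B_i$, or $c\in B_i$ and $\Delta(x,c)>\eta^2r_i^2$. Using the bound on the density of $t_i$, we get
$$q_i\le\frac{|B_i\cap\mathcal P|}n+\frac{\kappa_i}{\eta^2r_i^2}\int_0^\infty\mathbf E_t\big[\Delta(x,c)\,\mathbf 1_{c\in B_i}\big]\,dt.$$
Both $1$ and $\kappa_i/(\eta^2r_i^2)=\rho_i(\rho_i-1)/(2\eta)$ are at most $\rho_i^2/\eta$. □

### The sequence.

**Theorem 10.** *For every set $\mathcal P$ of $n$ points in $\mathbb R^d$ there is a sequence of points such that every cluster $\pi$ satisfies*
$$\int_0^1\ln R_\pi(u)\,du\ \le\ \ln n+O\big(\sqrt{\ln n\,\ln\ln n}\big).$$

*Proof.* Draw the terms independently from $\nu$. For all integers $s,j\ge1$ and every centroid $\mu'$ of an $s$-cluster, consider the smallest closed ball around $\mu'$ of measure at least $e^{-j}$. The first $\lceil e^j(s\ln n+s+j)\rceil$ terms miss this ball with probability at most $n^{-s}e^{-s-j}$. These probabilities sum to at most $(e-1)^{-2}<1$. Fix a sequence for which none of the balls is missed.

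Let $B$ be a closed ball of positive measure around the centroid of an $s$-cluster, and let $j=\lfloor\ln(1/\nu(B))\rfloor+1$. The first term in $B$ has position $R\le4js\,e^j\ln n$. Since $\ln j\le\eta j+\ln(1/\eta)$,
$$\ln R\le(1+\eta)\ln\frac1{\nu(B)}+\ln\frac{s\ln n}\eta+O(1).\tag{3}$$

We choose $\eta=\min\{1/2,\sqrt{\ln\ln n/\ln n}\}$. If $V=0$, then $\mu\in\mathcal P$ and $\nu(\{\mu\})\ge1/(Mn)$. In this case (3) with $s=1$ proves the claim.

Now let $V>0$ and $i\ge1$. By Lemma 2 with $s=\lceil\rho_i/\eta^2\rceil$ and $\alpha=0$, some $s$-cluster has its centroid $\mu'$ within distance $\eta r_i$ of $\mu$. Then
$$B_i\subseteq\mathbf b(\mu',(1+3\eta)r_i)\subseteq\mathbf b(\mu,(1+4\eta)r_i).$$
Let $\gamma=(1+4\eta)^2$. Every point $z$ of the last ball satisfies
$$\frac{\Delta(z,\mu)}{V+\Delta(z,\mu)}\le\frac{\gamma r_i^2}{V+r_i^2}=\gamma u_i.$$
We apply (3) to the middle ball and use Lemma 9. This gives
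$$\ln R_\pi(u)\le(1+\eta)\ln\frac1{q_i}+O\Big(\ln\frac{\rho_i\ln n}\eta\Big)\qquad\text{whenever }\gamma u_i\le u<1.$$

The intervals $[\gamma u_i,\gamma u_{i-1})$ cover $(0,1)$, and the $i$th has length $\gamma(1+\eta)(u_i-u_{i+1})$. Moreover,
$$\sum_{i\ge1}(u_i-u_{i+1})\ln\rho_i\le\int_0^1\ln\frac1u\,du=1.$$
Lemma 8 therefore yields
$$\int_0^1\ln R_\pi(u)\,du\le(1+O(\eta))\ln n+O\Big(\frac1\eta\ln\frac2\eta+\ln\ln n\Big).$$
With our choice of $\eta$ this is the stated bound. □

## 6. LOWER BOUNDS

### The point set.

We use a theorem of Wyner [21]: for fixed $0<\theta<\pi/2$, the unit sphere of $\mathbb R^d$ can be covered by $(\sin\theta)^{-d}e^{o(d)}$ caps of angular radius $\theta$.

Fix $0<v<1$, let $\cos^2\theta=v$, and let $Q$ be the set of centers of such a covering. Form $\mathcal P$ from $Q$ by adding $d-1$ further points within distance $1/d$ of each point of $Q$. As $d\to\infty$,
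$$\ln n\le\frac d2\ln\frac1{1-v}+o(d).\tag{4}$$

Every unit vector has inner product at least $\sqrt v$ with some point of $Q$. So the convex hull of $Q$ contains the sphere $\Sigma$ of radius $\sqrt v$ around the origin. Each $\mu\in\Sigma$ is thus the centroid of a cluster $\pi_\mu$ supported on $Q$. By (1) with $z=0$, this cluster has variance $1-v$.

A ball of radius $r$ contains at most a fraction
$$(r^2/v)^{(d-1)/2}\tag{5}$$
of $\Sigma$. Indeed, the part of $\Sigma$ inside this ball lies on the boundary of a convex subset of the ball, and surface area is monotone for convex sets.

### A fixed accuracy.

**Theorem 11.** *Let $\xi>\epsilon>0$ be fixed. There are arbitrarily large sets $\mathcal P$ for which every $\epsilon$-centroid set has size at least*
$$n^{\frac{\ln(\xi/\epsilon)}{\ln(1+\xi)}-o(1)}.$$
*This holds even if only unweighted subsets of $\mathcal P$ have to be served. In particular, size $n^{1/(e\epsilon)}$ can be necessary.*

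*Proof.* Take $v=\xi/(1+\xi)$, and suppose that $\mathcal T$ has a $(1+\epsilon)$-approximate center for every nonempty subset of $\mathcal P$. For $\mu\in\Sigma$, apply Lemma 2 to $\pi_\mu$ on $Q$ with $s=d$ and $\alpha=\sqrt\epsilon$. Replace repeated points of the resulting $d$-cluster by their nearby copies. This gives a subset of $\mathcal P$, and it changes the centroid and the square root of the variance by at most $1/d$ each.

Hence $\mathcal T$ has a point within distance $\sqrt{\epsilon(1-v)}+o(1)$ of $\mu$, uniformly in $\mu$. By (5),
$$\ln|\mathcal T|\ge\frac d2\ln\frac\xi\epsilon-o(d).$$
By (4) we have $\ln n\le\frac d2\ln(1+\xi)+o(d)$, which proves the bound. For $\xi=e\epsilon$ the exponent tends to $1/\ln(1+e\epsilon)>1/(e\epsilon)$. □

For every $\epsilon<1$ a large $\xi$ makes the exponent greater than $1$. The input points, which form a $1$-centroid set by Lemma 2, therefore have the best worst-case ratio among all centroid sets of size $n^{1+o(1)}$.

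### All accuracies.

**Theorem 12.** *Let $0<v<1$ be fixed. There are arbitrarily large sets $\mathcal P$ such that for every sequence of points some cluster $\pi$ satisfies*
$$\int_0^v\ln R_\pi(u)\,du\ge(1-o(1))\ln n.$$

*Proof.* Choose $\mu\in\Sigma$ uniformly at random and let $\pi=\pi_\mu$. A point $z$ is $u$-good exactly if $\Delta(z,\mu)\le u(1-v)/(1-u)$. By (5), for a fixed $z$ this has probability at most
$$\phi(u)=\Big(\frac{u(1-v)}{v(1-u)}\Big)^{(d-1)/2}.$$
A union bound gives $\Pr[\phi(u)R_\pi(u)\le\lambda]\le\lambda$ for all $\lambda>0$. So $\phi(u)R_\pi(u)$ stochastically dominates a uniform variable on $[0,1]$, and $\mathbf E[\ln R_\pi(u)]\ge\ln(1/\phi(u))-1$. Since
$$\int_0^v\ln\frac{v(1-u)}{u(1-v)}\,du=\ln\frac1{1-v},$$
the integral in the theorem has expectation at least $\frac{d-1}2\ln\frac1{1-v}-1$. The claim follows from (4). □

## 7. APPLICATIONS

In this section $0<\epsilon\le1/2$ is fixed, and hidden constant factors may depend on it.

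### 7.1 Size independent of n and d

A *$(k,\epsilon)$-approximate centroid set* [7] only has to contain $k$ points whose k-means cost is at most $1+\epsilon$ times the optimum. An optimal solution is such a set, so our lower bounds do not apply. The issue is to compute a small one efficiently. Averaging the points of a coreset gives a size bound with exponent at least $1/\epsilon$ in $k$.

**Corollary 13.** *A $(k,\epsilon)$-approximate centroid set of size $O(k^{1/(2\epsilon)+5})$ can be computed with constant probability, in time $\mathrm{poly}(n,d)+k^{1/(2\epsilon)+O(1)}d$.*

*Proof.* Let $\gamma=\epsilon^2/9$. By [1], sensitivity sampling computes in polynomial time, with constant probability, a positively weighted set $\mathcal S$ of $\tilde O(k/\gamma^4)$ points that preserves the cost of every $k$ centers up to a factor $1\pm\gamma$. Apply Theorem 7 to the points of $\mathcal S$ with accuracy $\epsilon'=\epsilon/(1+\epsilon)$. The exponent is $\lceil1/(2\epsilon')\rceil+3<1/(2\epsilon)+5$.

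The resulting set serves each weighted cluster of an optimal clustering of $\mathcal S$. It therefore contains a solution for $\mathcal P$ with ratio at most $(1+\epsilon')(1+\gamma)/(1-\gamma)\le1+\epsilon$. □

### 7.2 k-Median

**Corollary 14.** *For every set $\mathcal P$ of $n$ points there is a set of $n^{1/(4\epsilon)+O(1)}$ points that contains a $(1+\epsilon)$-approximate geometric median of every nonempty subset of $\mathcal P$.*

*Proof.* Take the $2\epsilon$-centroid set $\mathcal T\supseteq\mathcal P$ of Theorem 7. Let $\mu$ be a geometric median of $A\subseteq\mathcal P$. We may assume that $\mu\notin A$. With $\delta_p=\|p-\mu\|$, optimality gives $\sum_{p\in A}(p-\mu)/\delta_p=0$. So $\mu$ is the centroid of the cluster on $A$ with weights proportional to $1/\delta_p$. If $z\in\mathcal T$ serves this cluster, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{p\in A}\|p-z\|\Big)^2\le\sum_{p\in A}\delta_p\cdot\sum_{p\in A}\frac{\Delta(p,z)}{\delta_p}\le(1+2\epsilon)\Big(\sum_{p\in A}\delta_p\Big)^2.\qquad\square$$

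### 7.3 Covering polytopes

Maurey's argument [17] covers the convex hull of $n$ points of the Euclidean unit ball by $n^{\lceil1/r^2\rceil}$ balls of radius $r$.

**Corollary 15.** *Fix $0<r<e^{-1/2}$. The convex hull of any $n$ points of the unit ball can be covered by $O(n^{\lceil1/(2r^2)\rceil+3}\log n)$ balls of radius $r$. For some arbitrarily large point sets, $n^{1/(er^2)-1}$ balls are necessary.*

*Proof.* Every point of the convex hull is the centroid of a cluster with $V\le1$. So the upper bound is Theorem 7 with $\epsilon=r^2$.

For the lower bound take the set $Q$ of Section 6 with $v=er^2$. By (5), covering $\Sigma$ takes at least $e^{(d-1)/2}$ balls. The claim follows from (4) and the inequality $\ln\frac1{1-v}<\frac v{1-v}$. □

## 8. REFERENCES

[1] N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, and C. Schwiegelshohn. Sensitivity sampling for k-means: worst case and stability optimal coreset bounds. *Proc. FOCS*, 2024. arXiv:2405.01339.

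[2] A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 62:93–115, 2018.

[3] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[4] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

[5] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68(11):7423–7426, 2022.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.

[7] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for k-means clustering based on weak coresets. *Proc. SoCG*, pages 11–18, 2007.

[8] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

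[9] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51(4):1261–1282, 2005.

[10] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *Proc. STOC*, pages 291–300, 2004.

[11] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Proc. SoCG*, pages 332–339, 1994.

[12] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 28:89–112, 2004.

[13] Karthik C. S. and D. Minzer. Almost optimal lower bounds under almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[14] A. Kumar, Y. Sabharwal, and S. Sen. A simple linear time $(1+\epsilon)$-approximation algorithm for k-means clustering in any dimensions. *Proc. FOCS*, pages 454–462, 2004.

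[15] J. Matoušek. On approximate geometric k-clustering. *Discrete Comput. Geom.*, 24:61–84, 2000.

[16] R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[18] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 40:121–128, 1984.

[19] V. Shenmaier. Polynomial approximate discretization of geometric centers in high-dimensional Euclidean space. *Adv. Data Anal. Classif.*, 16, 2022.

[20] M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 159:99–149, 1987.

[21] A. D. Wyner. Random packings and coverings of the unit n-sphere. *Bell System Tech. J.*, 46:2111–2118, 1967.

[22] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
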